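# A Sharp Cooling Threshold for Sparsity Identification by the Online Alternating Direction Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The online alternating direction method (OADM) produces exactly sparse iterates for the generalized lasso with one shrinkage per sample. We ask whether their sparsity pattern is eventually correct. For i.i.d. losses and any constant penalty parameter, almost surely it is not. The penalty acts as a temperature for the dual variable and has to be lowered. We compute a constant $\Theta^*$ such that logarithmic cooling at level $\Theta$ identifies the pattern in finite time with probability one if $\Theta<\Theta^*$, and with probability zero otherwise. No rank condition is imposed on the regularization matrix, so the optimal multiplier need not be unique. The threshold is then set by the best centered multiplier. Below the threshold, the averaged iterate is exactly sparse and asymptotically efficient.

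## 1. Introduction

Online methods for $\ell_1$-regularized learning are judged by the zeros of their iterates as well as by their regret, and the two criteria can disagree. Forward-backward splitting (FOBOS) (Duchi & Singer, 2009) has optimal regret, but can keep leaving the optimal support. Dual averaging (Xiao, 2010) finds that support (Lee & Wright, 2012; Duchi & Ruan, 2021). It needs the proximal map of the whole regularizer in every round, which for total variation on a graph is an optimization problem of its own.

OADM (Wang & Banerjee, 2012) avoids this inner problem by splitting variables. Its authors proved regret bounds with a large penalty parameter. In experiments with a constant penalty, they observed that the number of nonzeros settles near the true value, while that of FOBOS oscillates. Whether OADM identifies the sparsity pattern does not seem to have been studied.

We answer this question for the stochastic generalized lasso
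$$\min_{x\in\mathbb R^n,\,z\in\mathbb R^m}\ f(x)+\lambda\|z\|_1\quad\text{s.t.}\quad Dx=z, \tag{1}$$
where $f=\mathbb Ef_t$ and one independent loss $f_t$ arrives per round. No constant penalty identifies the pattern, however small the noise. A penalty that decreases logarithmically does, precisely when its leading constant is below an explicit threshold. As a consequence, one schedule, which needs no tuning, identifies the pattern whenever some optimal multiplier is strictly complementary. The updates of OADM are unchanged. To our knowledge, this is the first finite identification guarantee for an alternating direction method under gradient noise that does not vanish.

Section 2 gives the setting. Section 3 treats cooled penalties, and Section 4 treats constant and growing ones. Section 5 discusses related work, and Section 6 concludes. The proofs are in the appendices.

## 2. OADM for the Generalized Lasso

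Starting from $x_1=0$ and $z_1=y_1=0$, OADM performs
$$x_{t+1}=\operatorname*{argmin}_x\ f_t(x)+\langle y_t,Dx-z_t\rangle+\frac{\rho_t}2\|Dx-z_t\|^2+\frac{\eta_t}2\|x-x_t\|^2, \tag{2}$$
$$z_{t+1}=\operatorname*{argmin}_z\ \lambda\|z\|_1-\langle y_t,z\rangle+\frac{\rho_t}2\|Dx_{t+1}-z\|^2, \tag{3}$$
$$y_{t+1}=y_t+\rho_t(Dx_{t+1}-z_{t+1}). \tag{4}$$
Thus $y_{t+1}$ is $y_t+\rho_tDx_{t+1}$ clipped to $[-\lambda,\lambda]^m$, and $\rho_tz_{t+1}$ is the part clipped off. In particular, $y_t\in\lambda\partial\|z_t\|_1$.

Let $(x^*,z^*)$ solve (1), let $J=\{j:z_j^*=0\}$, and let $D_J$ consist of the rows of $D$ indexed by $J$. We assume the following throughout.

**(A1)** The $f_t$ are i.i.d., convex and twice differentiable. Their Hessians are bounded by $L$ and are $L$-Lipschitz. The mean $f$ is finite and $\mu$-strongly convex.

**(A2)** The noise $\xi_t=\nabla f_t(x^*)-\nabla f(x^*)$ has covariance $\Sigma\succ0$, and $\mathbb Ee^{c\|\xi_t\|}<\infty$ for some $c>0$.

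**(A3)** $D$ has no zero row, and $J\ne\emptyset$.

**(A4)** $\eta_t=\eta t^\alpha$ with $\eta>0$ and $0<\alpha\le1$. Put $\kappa=0$ if $\alpha<1$ and $\kappa=\eta$ if $\alpha=1$. We require $\kappa<2\mu$.

For example, (A1) and (A2) hold for least squares with bounded features, a nonsingular feature covariance and independent Gaussian label noise.

The optimal multipliers form the nonempty polytope
$$\mathcal Y=\{y\in\lambda\partial\|z^*\|_1:\ \nabla f(x^*)+D^Ty=0\}.$$
A multiplier $y\in\mathcal Y$ is *strictly complementary* if $|y_j|<\lambda$ for all $j\in J$. We say that OADM *identifies* if $\operatorname{sign}z_t=\operatorname{sign}z^*$ for all sufficiently large $t$.

A scalar example gives the intuition. Take $D=1$, $x^*=0$, quadratic losses of curvature $h$, and constant parameters. While $z_t$ stays at zero, eliminating $x$ gives
$$\eta(y_{t+1}-2y_t+y_{t-1})+(h+\rho)(y_{t+1}-y_t)+\rho(y_t-y^*)=-\rho\xi_t .$$
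This is a randomly forced oscillator of mass $\eta$. As $\eta\to\infty$, its stationary variance tends to $\rho\Sigma/(2h+2\rho)$. A small step size therefore slows the multiplier down without concentrating it, and the multiplier eventually reaches $\pm\lambda$.

## 3. Analysis of OADM with a Cooled Penalty

Define the clock $\tau_t=3+\sum_{s<t}1/\eta_s$ and put $\ell_t=\log\tau_t$. Then $\ell_t\sim(1-\alpha)\log t$ if $\alpha<1$, and $\ell_t\sim\log\log t$ if $\alpha=1$. *Cooling at level* $\Theta\ge0$ means
$$\rho_t=\frac{\Theta}{\ell_t}+\frac{\rho}{\ell_t^{5/4}}, \tag{5}$$
where $\rho>0$ is arbitrary.

### 3.1. The Threshold

Let $H=\nabla^2f(x^*)$. Group the singular value decomposition of $D_J$ as $D_J=\sum_{i\ge1}\sigma_iU_iV_i^T$, where the $\sigma_i$ are the *distinct* positive singular values. Let $C_i\succ0$ solve
$$A_iC_i+C_iA_i=V_i^T\Sigma V_i,\qquad A_i=V_i^THV_i-\tfrac\kappa2I. \tag{6}$$
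Define
$$\nu_j=\Big(\sum_iU_iC_iU_i^T\Big)_{jj}\quad(j\in J),\qquad \Theta^*=\max_{y\in\mathcal Y}\ \min_{j\in J}\ \frac{(\lambda-|y_j|)^2}{2\nu_j}. \tag{7}$$
Each $\nu_j$ is positive because $D$ has no zero row.

**Theorem 1** *Let the penalty be cooled at level $\Theta$.*

*(a) If $\Theta\ge\Theta^*$, then OADM identifies with probability zero.*

*(b) If $\Theta<\Theta^*$, then OADM identifies with probability one. Moreover, almost surely there is $y^\infty\in\mathcal Y$ such that, for every $j\in J$ and both signs,*
$$\limsup_{t\to\infty}\ \pm(y_{t,j}-y_j^\infty)=\sqrt{2\Theta\nu_j}<\lambda-|y_j^\infty|.$$

The maximum over $\mathcal Y$ matters when the rows of $D_J$ are dependent, as they are for total variation once a fused region contains a cycle. OADM has no step that selects a well centered multiplier. The selection is made by its mistakes: each false nonzero shifts the center about which $y_t$ oscillates. Part (b) says that if any center leaves enough room for the oscillation, then finitely many shifts find one.

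Since $\Theta^*>0$ exactly when a strictly complementary multiplier exists, level zero gives a schedule that needs no knowledge of the problem.

**Corollary 1** *Let $\rho_t=\rho\ell_t^{-5/4}$. If some optimal multiplier is strictly complementary, then almost surely OADM identifies and $y_t$ converges to a strictly complementary multiplier. Otherwise, OADM identifies with probability zero.*

The threshold simplifies when $\alpha<1$ and $\Sigma=\chi H$ for a scalar $\chi$. An example is denoising, with $f_t(x)=\frac12\|x-b_t\|^2$ and white noise of variance $\chi$. Then $C_i=\chi I/2$, and
$$\Theta^*=\max_{y\in\mathcal Y}\min_{j\in J}\frac{(\lambda-|y_j|)^2}{\chi\,(D_JD_J^\dagger)_{jj}}.$$
If $D$ is the incidence matrix of a graph, $(D_JD_J^\dagger)_{jj}$ is the effective resistance of edge $j$ within the graph of fused edges.

### 3.2. Averaged Iterates

Cooling does not reduce asymptotic statistical accuracy. Let $(\bar x_T,\bar z_T)$ be the average of $(x_t,z_t)$ over the rounds since $\operatorname{sign}z_t$ last changed. Let $P$ be the orthogonal projector onto $\ker D_J$, and put $Q=(PHP)^\dagger$.

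**Theorem 2** *Let $\frac12<\alpha<1$, and let the penalty be cooled at a level $\Theta<\Theta^*$. Almost surely, $\operatorname{sign}\bar z_T=\operatorname{sign}z^*$ for all large $T$. Furthermore,*
$$\sqrt T(\bar x_T-x^*)\Rightarrow N(0,Q\Sigma Q),\qquad \sqrt T(\bar z_T-z^*)\Rightarrow N(0,DQ\Sigma QD^T).$$

The matrix $Q\Sigma Q$ is the local minimax covariance of Duchi & Ruan (2021) for the smooth problem in which the sign pattern is given in advance.

## 4. Analysis of OADM with a Non-Vanishing Penalty

The next theorem shows that the usual penalty schedules fail.

**Theorem 3** *Let $\rho_t=\rho t^r$ with $\rho>0$. OADM identifies with probability zero in each of the following cases:*

*(a) $0\le r<\alpha$;*

*(b) $r=\alpha<1$, and $\langle b,\xi_1\rangle$ is an unbounded random variable for every $b\ne0$.*

Case (a) includes every constant penalty, and it applies even if the noise is bounded and much smaller than the margins $\lambda-|y_j|$. Case (b) includes $\eta_t,\rho_t\propto\sqrt t$, the anytime form of the tuning in Theorem 3 of Wang & Banerjee (2012).

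## 5. Connections to Related Work

**Identification under noise.** Proximal stochastic gradient descent generally fails to identify, and variance reduction repairs this for finite sums (Poon et al., 2018). Dual averaging identifies with high probability (Lee & Wright, 2012). Almost sure finite identification holds for a variant of dual averaging (Duchi & Ruan, 2021) and for a normal map method (Qiu et al., 2023). Duchi and Ruan allow dependent affine constraints and also prove efficiency. These results cover problems outside our setting, but applied to (1) they require an exact proximal map or projection involving $D$ in every round. Theorems 1 and 2 obtain identification and efficiency from a smooth $x$-update and a coordinatewise shrinkage.

**Alternating direction methods.** Batch ADM identifies when its limit is nondegenerate (Liang et al., 2017), and Díaz et al. (2026) study identification for degenerate deterministic problems. In Theorem 1(b), strict complementarity of the limiting center is a conclusion. For stochastic ADM, Ouyang et al. (2013) and Suzuki (2013) prove convergence rates, and Zhou et al. (2020) derive a diffusion approximation for large penalties.

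**Techniques.** Inequality (9) below is the standard energy estimate for proximal ADM. We also use stochastic averaging (Khasminskii, 1966), linearization as in laws of the iterated logarithm for stochastic approximation (Pelletier, 1998), and the averaging argument of Polyak & Juditsky (1992). The last step in the proof of Theorem 1 is related to finite termination of projection methods under non-summable over-projection (De Pierro & Iusem, 1988). Here the noise supplies the over-projection. The form of the threshold parallels that for simulated annealing (Hajek, 1988), where the cooling constant must instead be large enough.

## 6. Conclusions

Whether OADM finds the right sparsity pattern is decided by its penalty schedule. Constant penalties fail, and the schedule (5) succeeds exactly below the level (7), whether or not the multiplier is unique. The results are asymptotic and give no bound on the identification time. They assume fresh samples and strong convexity, so they do not cover the cyclic passes over underdetermined data used in the original experiments.

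## A. Energy Estimates

The positive constants $c,C$ depend on the problem and the schedule, and may change from line to line. Fix $y^*\in\mathcal Y$ and write
$$\gamma_t=1/\eta_t,\quad \omega_t=\sqrt{\rho_t\gamma_t},\quad \Delta_t=x_t-x^*,\quad H_t=\nabla^2f_t(x^*),\quad G_t=\nabla f_t(x_{t+1})-\nabla f_t(x^*).$$
Let $\mathbb E_t$ denote expectation given $f_1,\dots,f_{t-1}$.

The *copy started at $t_0$* is the OADM sequence that equals $(x^*,z^*,y^*)$ at time $t_0$ and then uses the same losses and parameters as the original. A *run* is the original sequence or such a copy.

We write $X_t\prec b_t$, or $X_t=O_\prec(b_t)$, if $\Pr(\|X_t\|>t^\epsilon b_t)=O(t^{-k})$ for all $\epsilon,k>0$, uniformly over runs. An event depending on $t_0$ is *likely* if its probability tends to one as $t_0\to\infty$. If $X_t\prec b_t$, a union bound shows that it is likely that $\|X_t\|\le t^\epsilon b_t$ for all $t\ge t_0$. For a fixed run, this bound almost surely holds for all large $t$.

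By (2) and (4), every run satisfies
$$\eta_t(x_{t+1}-x_t)+\nabla f_t(x_{t+1})+D^T\big(y_{t+1}+\rho_t(z_{t+1}-z_t)\big)=0. \tag{8}$$
The constant sequence $(x^*,z^*,y^*)$ satisfies (8) with $f$ in place of $f_t$. Let $\tilde a_t=(\tilde x_t,\tilde z_t,\tilde y_t)$ be the difference of two such sequences, and let $g_t$ be the difference of their gradient terms. Put
$$\|(x,z,y)\|_t^2=\eta_t\|x\|^2+\rho_t\|z\|^2+\|y\|^2/\rho_t .$$
Take the inner product of the difference of the two equations (8) with $\tilde x_{t+1}$, and use $D\tilde x_{t+1}=\tilde z_{t+1}+(\tilde y_{t+1}-\tilde y_t)/\rho_t$. After dropping the term $\|\tilde y_{t+1}-\tilde y_t+\rho_t(\tilde z_{t+1}-\tilde z_t)\|^2/\rho_t$, we get
$$\|\tilde a_{t+1}\|_t^2+\eta_t\|\tilde x_{t+1}-\tilde x_t\|^2+2\langle\tilde y_{t+1},\tilde z_{t+1}\rangle\le\|\tilde a_t\|_t^2-2\langle g_t,\tilde x_{t+1}\rangle. \tag{9}$$
By monotonicity of the subdifferential, $\tilde y_{t,j}\tilde z_{t,j}\ge0$ for every $j$.

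**Lemma 1** *For every run and each schedule in Theorems 1 and 3,*
$$\Delta_t\prec\gamma_t^{1/2},\qquad \|x_{t+1}-x_t\|\le C\gamma_t(1+\|\xi_t\|+\|\Delta_t\|).$$
*It is likely that, for all $t\ge t_0$ and $j\notin J$,*
$$y_{t,j}=y_j^*,\qquad z_{t,j}=(Dx_t)_j,\qquad \operatorname{sign}z_{t,j}=\operatorname{sign}z_j^*. \tag{10}$$

*Proof:* Since $y_t$ is bounded, (4) gives $\rho_t\|Dx_t-z_t\|\le C$. The optimality condition of (2) reads
$$(\eta_tI+\rho_tD^TD)(x_{t+1}-x_t)=-\nabla f_t(x_{t+1})-D^T\big(y_t+\rho_t(Dx_t-z_t)\big). \tag{11}$$
Taking the inner product with $x_{t+1}-x_t$ and using monotonicity of $\nabla f_t$ gives the bound on the step.

Next apply (9) to the run and the constant sequence, so that $g_t=\xi_t+G_t$. Let $\psi_t=\langle\nabla f_t(x_t)-\nabla f_t(x^*),\Delta_t\rangle$. Then $\mathbb E_t\psi_t\ge\mu\|\Delta_t\|^2$ and $\langle G_t,\Delta_{t+1}\rangle\ge\psi_t-2L\|\Delta_t\|\|x_{t+1}-x_t\|$. Young's inequality gives
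$$\|\tilde a_{t+1}\|_t^2\le\|\tilde a_t\|_t^2-2\langle\xi_t,\Delta_t\rangle-2\psi_t+\gamma_t(\|\xi_t\|+2L\|\Delta_t\|)^2.$$
Put $W_t=1+\|\tilde a_t\|_{t-1}^2$. We have $\|\tilde y_t\|\le C$ and $\|\tilde z_t\|\le C\|\Delta_t\|+C/\rho_t$. For each of our schedules, it follows that
$$\|\tilde a_t\|_t^2-\|\tilde a_t\|_{t-1}^2\le(\kappa+o(1))\|\Delta_t\|^2+C\gamma_t,\qquad W_t\le C\eta_t\|\Delta_t\|^2+C\ell_t^{5/4}.$$
Since $\kappa<2\mu$, for large $t$ we obtain $W_{t+1}\le W_t+Z_t$, where
$$\mathbb E_tZ_t\le-c\gamma_tW_t+C\gamma_t\ell_t^{5/4},\qquad |Z_t|\le C(1+\|\xi_t\|^2)\big(\sqrt{\gamma_tW_t}+\gamma_tW_t\big).$$
In the expansion of $(W_t+Z_t)^k$, the terms of degree at least two in $Z_t$ have conditional mean at most $C_k(\gamma_tW_t^{k-1}+\gamma_t^2W_t^k)$. Hence, for large $t$,
$$\mathbb EW_{t+1}^k\le(1-c_k\gamma_t)\mathbb EW_t^k+C_k\gamma_t\ell_t^{5k/4}.$$
So $\mathbb EW_t^k\le C_k\ell_t^{5k/4}$ for every $k$, uniformly over runs, and $\Delta_t\prec\gamma_t^{1/2}$.

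Finally, suppose $z_j^*>0$; the negative case is symmetric. It is likely that $(Dx_t)_j\ge z_j^*/2$ at all times $t\ge t_0/2$ of the run. Then $y_{t,j}$ rises by at least $\rho_tz_j^*/2$ per round until it reaches $\lambda$, and stays there. The original run reaches $\lambda$ before round $t_0-1$ when $t_0$ is large, and the copy starts there. Now (4) gives (10). ■

## B. The Multiplier as a Linear Oscillator

Let $\Pi=D_JD_J^\dagger$, the projector onto $\operatorname{range}D_J$. Define the *center* $\hat y_t=y_J^*+(I-\Pi)(y_{t,J}-y_J^*)$. It lies in the affine space $\mathcal A=y_J^*+\ker D_J^T$. The $J$-parts of the optimal multipliers are exactly the points of $\mathcal A\cap[-\lambda,\lambda]^J$. By (4),
$$\hat y_{t+1}-\hat y_t=-\rho_t(I-\Pi)z_{t+1,J}. \tag{12}$$

On the space $\mathcal E=\mathbb R^n\times\operatorname{range}D_J$, define
$$w_t=\Big(\sqrt{\eta_t}\,\Delta_t,\ \frac{y_{t,J}-\hat y_t}{\sqrt{\rho_t}}\Big),\qquad S(p,q)=(D_J^Tq,\,-D_Jp).$$
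The operator $S$ is skew-symmetric. Let $w_t^+$ be defined like $w_{t+1}$, but with the parameters $\eta_t,\rho_t$. Put $\pi_t=\sqrt{\rho_t}\|z_{t,J}\|$. When (10) holds, (4) and (8) give
$$(I+\omega_tS)w_t^+=w_t-\sqrt{\gamma_t}\big(\xi_t+G_t+\rho_tD_{J^c}^TD_{J^c}(x_{t+1}-x_t),\ 0\big)+O(\pi_t+\pi_{t+1}). \tag{13}$$

For the rest of this appendix, the penalty is cooled or constant, with limit $\rho_\infty$.

For a symmetric $n\times n$ matrix $B$, the function $\theta\mapsto e^{\theta S}\operatorname{diag}(B,0)e^{-\theta S}$ is a finite trigonometric sum. Denote its constant term by $\operatorname{Av}(B)$. Let the columns of $V_0$ be an orthonormal basis of $\ker D_J$, and put $B_i=V_i^TBV_i$. From
$$e^{\theta S}(p,0)=\Big(V_0V_0^Tp+\sum_{i\ge1}\cos(\sigma_i\theta)V_iV_i^Tp,\ -\sum_{i\ge1}\sin(\sigma_i\theta)U_iV_i^Tp\Big) \tag{14}$$
we obtain
$$\operatorname{Av}(B)=\operatorname{diag}\Big(V_0B_0V_0^T+\tfrac12\sum_{i\ge1}V_iB_iV_i^T,\ \tfrac12\sum_{i\ge1}U_iB_iU_i^T\Big).$$
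This operator commutes with $S$, and is positive definite on $\mathcal E$ if $B\succ0$. In particular,
$$M_t=\operatorname{Av}(H-\tfrac\kappa2I)-\tfrac{\rho_t}2S^2\succeq cI.$$
Define the linear process
$$v_{t+1}=e^{-\omega_tS}\big[(I-\gamma_tM_t)v_t-\sqrt{\gamma_t}(\xi_t,0)\big],$$
started from zero at a fixed time after which $\gamma_tM_t\preceq I$. We write $v_{t,J}=(v_{t,j})_{j\in J}$ for its second component, and put $\theta_t=\sum_{s<t}\omega_s$.

**Lemma 2** *For the original run and for the copy started at $t_0$, it is likely that for all $t\ge t_0$,*
$$\|w_t-v_t\|\le e^{-c(\tau_t-\tau_{t_0})}\|w_{t_0}-v_{t_0}\|+1+C\sum_{s=t_0}^te^{-c(\tau_t-\tau_s)}\pi_s .$$

*Proof:* By Lemma 1, $w_t\prec1$, $x_{t+1}-x_t\prec\gamma_t$ and $G_t=H_t\Delta_t+O_\prec(\gamma_t)$. We also have
$$(I+\omega S)^{-1}=e^{-\omega S}\big(I+\tfrac12\omega^2S^2+O(\omega^3)\big),$$
$$\sqrt{\eta_{t+1}/\eta_t}=1+\tfrac\kappa2\gamma_t+O(\gamma_tt^{-c}),\qquad \sqrt{\rho_t/\rho_{t+1}}=1+O(\gamma_t/\tau_t).$$
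The last factor multiplies only the second component of $w_t^+$, which is at most $C\ell_t^{5/8}$. With $K_t=\operatorname{diag}(H_t-\frac\kappa2I,0)$, equation (13) becomes
$$w_{t+1}=e^{-\omega_tS}\big[w_t-\gamma_t(K_t-\tfrac{\rho_t}2S^2)w_t-\sqrt{\gamma_t}(\xi_t,0)\big]+\gamma_t\zeta_t+O(\pi_t+\pi_{t+1}), \tag{15}$$
where $\zeta_t=O(\tau_t^{-1/2})+O_\prec(t^{-c})$.

Put $u_t=e^{\theta_tS}w_t$, $d_t=e^{\theta_tS}(w_t-v_t)$ and $F_t=e^{\theta_tS}K_te^{-\theta_tS}-\operatorname{Av}(H-\frac\kappa2I)$. Then
$$d_{t+1}=(I-\gamma_tM_t)d_t-\gamma_tF_tu_t+O(\gamma_t\|\zeta_t\|+\pi_t+\pi_{t+1}).$$
Unroll this recursion with the ordered products $\Phi_{t,s}=\prod_{s<i<t}(I-\gamma_iM_i)$. They satisfy $\|\Phi_{t,s}\|\le e^{-c(\tau_t-\tau_{s+1})}$ and $\sum_s\gamma_s\|\Phi_{t,s}\|\le C$. On a likely event, the $\zeta_s$ contribute $o(1)$ as $t_0\to\infty$.

It remains to bound $\sum_s\gamma_s\Phi_{t,s}F_su_s$. Cut time into blocks, where a block starting at $s$ has $N=\lceil\gamma_s^{-3/4}\rceil$ rounds. Within a block, $\gamma_i$, $\omega_i$ and $\Phi_{t,i}$ vary by factors $1+O(\gamma_s^{1/4})$. By (15) and Bernstein's inequality,
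$$\|u_i-u_s\|\le O_\prec(\gamma_s^{1/8})+C\sum_{l=s}^{s+N}\pi_l .$$
Each $F_i$ is the sum of a bounded centered matrix, independent across $i$, and a trigonometric sum in $\theta_i$ without constant term. Apply Hoeffding's inequality to the first part, and compare the second with its integral. This gives
$$\sum_{i\text{ in the block}}F_i\prec\sqrt N+\omega_s^{-1}+N\omega_s+N\gamma_s^{1/4}\prec N\gamma_s^{1/4}.$$
A complete block therefore contributes at most
$$Ce^{-c(\tau_t-\tau_s)}\gamma_sN\Big(O_\prec(\gamma_s^{1/8})+\sum_{l=s}^{s+N}\pi_l\Big).$$
A final incomplete block contributes $O_\prec(\gamma_t^{1/4})$. Summing over blocks proves the lemma. ■

Let $\Gamma\succ0$ solve $M_\infty\Gamma+\Gamma M_\infty=\operatorname{Av}(\Sigma)$, where $M_\infty=\lim M_t$. By uniqueness, $\Gamma$ commutes with every $e^{\theta S}$. Its second diagonal block is $\sum_iU_iC_iU_i^T$, where $C_i$ solves (6) with $A_i$ replaced by $A_i+\rho_\infty\sigma_i^2I$. For cooled penalties, the diagonal entries of this block are the $\nu_j$. For constant penalties we use the same name for them.

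Call $\{t:k\le\ell_t<k+1\}$ *epoch $k$*.

**Lemma 3** *We have $\sup_t\mathbb E\|v_t\|^2<\infty$. Almost surely, for every $j\in J$ and both signs:*

*(i) $\limsup_t|v_{t,j}|/\sqrt{2\nu_j\ell_t}\le1$;*

*(ii) every sufficiently late epoch $k$ contains a round $t$ with $\pm v_{t,j}\ge\sqrt{2\nu_jk}-C$.*

*Proof:* The covariance $\Gamma_t$ of $\hat v_t=e^{\theta_tS}v_t$ satisfies
$$\Gamma_{t+1}-\Gamma=(I-\gamma_tM_t)(\Gamma_t-\Gamma)(I-\gamma_tM_t)+\gamma_tF(\theta_t)+O(\gamma_t^2+\gamma_t/\ell_t),$$
where $F$ is a trigonometric sum without constant term. The block summation of Lemma 2 gives $\Gamma_t=\Gamma+O(1/\ell_t)$. Hence also $\operatorname{Cov}v_t=\Gamma+O(1/\ell_t)$.

A bounded linear functional of $v_t$ has the form $X=\sum_s\langle b_s,\xi_s\rangle$, with deterministic weights $\|b_s\|\le C\sqrt{\gamma_s}e^{-c(\tau_t-\tau_s)}\le Ct^{-c}$. For any such sum with bounded variance $\varsigma^2$, (A2) gives
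$$\log\mathbb Ee^{hX}=h^2\varsigma^2/2+o(1)\qquad\text{for }h=O(\sqrt{\ell_t}). \tag{16}$$
If $\varsigma$ is bounded away from zero and $1\le a=O(\sqrt{\ell_t})$, then for large $t$,
$$e^{-a^2/(2\varsigma^2)-Ca}\le\Pr(X>a)\le2e^{-a^2/(2\varsigma^2)}. \tag{17}$$
The upper bound is Chernoff's. For the lower bound, tilt the law by $e^{hX}$ with $h=(a+2\varsigma)/\varsigma^2$. The tilted mean and variance are $a+2\varsigma+o(1)$ and $\varsigma^2+o(1)$. By Chebyshev's inequality, $(a,a+4\varsigma)$ has tilted probability at least $1/2$. Undoing the tilt gives the bound.

(i) Fix $\epsilon>0$, and let $t_i$ be the first round with $\tau_t\ge i\epsilon$. Apply (17) and the Borel–Cantelli lemma on arbitrarily fine finite nets of the unit sphere. This gives $\limsup_i\|\Gamma^{-1/2}\hat v_{t_i}\|/\sqrt{2\ell_{t_i}}\le1$.

Between $t_i$ and $t_{i+1}$, the drift moves $\hat v_t$ by at most $C\epsilon\max\|\hat v_t\|$. By (16), Doob's inequality and Borel–Cantelli, the partial sums of the noise on these intervals are eventually at most $C\sqrt{\epsilon\ell_{t_i}}$, with $C$ independent of $\epsilon$. Letting $\epsilon\to0$ gives
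$$\limsup_t\|\Gamma^{-1/2}\hat v_t\|/\sqrt{2\ell_t}\le1. \tag{18}$$
Now use $|v_{t,j}|\le\sqrt{\nu_j}\|\Gamma^{-1/2}v_t\|=\sqrt{\nu_j}\|\Gamma^{-1/2}\hat v_t\|$.

(ii) A late epoch $k$ contains at least $e^k/k$ disjoint intervals on each of which $\tau$ increases by between $k$ and $k+1$. At the end of such an interval, $v_{t,j}$ is the sum of a part $X$ generated by the noise in that interval and a remainder. By (18), the remainder is $O(e^{-ck}\sqrt k)$.

The parts $X$ are independent and have variance $\nu_j+O(1/k)$. For a large enough constant $C_1$, (17) gives $\Pr(\pm X>\sqrt{2\nu_jk}-C_1)\ge e^{-k+\sqrt k}$. The probability that all the intervals fail is at most $\exp(-e^{\sqrt k}/k)$, which is summable in $k$. ■

Since $\rho_t$ is nonincreasing, Lemma 2 has the following consequence for the original run. Almost surely, for all large $t$,
$$\|y_{t,J}-\hat y_t-\sqrt{\rho_t}\,v_{t,J}\|\le2\sqrt{\rho_t}+CR_t,\qquad R_t=\sum_{s\le t}e^{-c(\tau_t-\tau_s)}\rho_s\|z_{s,J}\|. \tag{19}$$

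## C. Proof of Theorem 1

Put $\beta_j=\sqrt{2\Theta\nu_j}$. By (7), $\Theta<\Theta^*$ holds exactly when some $y\in\mathcal A$ satisfies $|y_j|+\beta_j<\lambda$ for all $j\in J$.

In epoch $k$, we have $\sqrt{\rho_t}=O(k^{-1/2})$ and $k\rho_t\ge\Theta+ck^{-1/4}$ for large $k$. By Lemma 3, almost surely $\limsup_t\sqrt{\rho_t}|v_{t,j}|\le\beta_j$. Also, for each $j$ and each sign, every late epoch $k$ contains a round with
$$\pm\sqrt{\rho_t}\,v_{t,j}\ge\beta_j+ck^{-1/4}. \tag{20}$$

**Part (a).** On the event that OADM identifies, $\hat y_t$ is eventually a constant $\hat y\in\mathcal A$ by (12), and $R_t=O(e^{-c\tau_t})$. Since $|y_{t,j}|\le\lambda$, (19) and (20) give
$$\lambda\ge|\hat y_j|+\beta_j+ck^{-1/4}-O(k^{-1/2})$$
for all $j\in J$ and all large $k$, almost surely on this event. Thus $|\hat y_j|+\beta_j<\lambda$ for all $j\in J$. If the event has positive probability, then $\Theta<\Theta^*$.

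**Part (b).** Choose $y^*\in\mathcal Y$ and $\delta>0$ with $|y_j^*|+\beta_j\le\lambda-4\delta$ for all $j\in J$.

*Step 1: a late copy makes no mistakes.* Mark the copy started at $t_0$ by primes, so that $w'_{t_0}=0$. By Lemmas 1–3, it is likely that the bound of Lemma 2 holds and that, for all $t\ge t_0$ and $j\in J$,
$$\sqrt{\rho_t}(\|v_{t_0}\|+1)\le\delta,\qquad \sqrt{\rho_t}|v_{t,j}|\le\beta_j+\delta,\qquad \rho_t\|D_Jx'_{t+1}\|\le\delta.$$
Suppose $z'_{s,J}=0$ for $t_0\le s\le t$. Then $\hat y'_t=y_J^*$, and Lemma 2 gives $|y'_{t,j}|\le\lambda-2\delta$. No coordinate in $J$ is clipped in the next update, so $z'_{t+1,J}=0$. By induction, it is likely that
$$z'_{t,j}=0\quad\text{and}\quad|y'_{t,j}|\le\lambda-2\delta\qquad\text{for all }t\ge t_0,\ j\in J. \tag{21}$$

*Step 2: the mistakes of the original run have finite total size.* Fix $t_0$ and apply (9) to the original run and the copy. Here $g_t=\bar H_t\tilde x_{t+1}$, where $\bar H_t$ is the average Hessian of $f_t$ on the segment $[x'_{t+1},x_{t+1}]$. We have $0\preceq\bar H_t\preceq LI$ and $\|\bar H_t-H_t\|\le L(\|\Delta_{t+1}\|+\|\Delta'_{t+1}\|)$. Hence
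$$2\langle g_t,\tilde x_{t+1}\rangle+\eta_t\|\tilde x_{t+1}-\tilde x_t\|^2\ge2\langle H_t\tilde x_t,\tilde x_t\rangle-C(\|\Delta_{t+1}\|+\|\Delta'_{t+1}\|+\gamma_t)\|\tilde x_t\|^2.$$
By Lemma 1, $\mathbb E_t(\|\Delta_{t+1}\|+\|\Delta'_{t+1}\|)\to0$ almost surely. Define the nonnegative process
$$X_t=\rho_{t-1}\|\tilde a_t\|_{t-1}^2+2\sum_{s=t_0}^{t-1}\rho_s\langle\tilde y_{s+1},\tilde z_{s+1}\rangle.$$
Since $\rho_t$ is nonincreasing,
$$\rho_t\|\tilde a_t\|_t^2\le\rho_{t-1}\|\tilde a_t\|_{t-1}^2+\rho_t(\eta_t-\eta_{t-1})\|\tilde x_t\|^2.$$
Therefore
$$\mathbb E_tX_{t+1}\le X_t+\rho_t(\kappa-2\mu+\epsilon_t)_+\|\tilde x_t\|^2,$$
where $\epsilon_t$ depends only on the past and tends to zero almost surely. The last term is almost surely nonzero only finitely often.

A nonnegative adapted process with $\mathbb E_tX_{t+1}\le X_t+B_t$, where $B_t\ge0$ is adapted and $\sum B_t<\infty$ almost surely, converges almost surely to a finite limit (Robbins & Siegmund, 1971). On the event (21), $\langle\tilde y_t,\tilde z_t\rangle\ge2\delta\|z_{t,J}\|_1$. Letting $t_0\to\infty$, we conclude that almost surely
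$$\sum_t\rho_t\|z_{t+1,J}\|<\infty. \tag{22}$$

*Step 3: there are finitely many mistakes.* By (12) and (22), $\hat y_t$ converges to some $\hat y_\infty\in\mathcal A$, and $R_t\to0$. By (19), (20) and Lemma 3(i),
$$\limsup_t\ \pm y_{t,j}=\pm\hat y_{\infty,j}+\beta_j\le\lambda. \tag{23}$$
Call a pair $(j,\mathsf s)\in J\times\{\pm1\}$ *tight* if $\mathsf s\hat y_{\infty,j}+\beta_j=\lambda$. Since $\beta_j<\lambda$, at most one sign is tight for each $j$. A nonzero $z_{t,j}$ forces $y_{t,j}=\lambda\operatorname{sign}z_{t,j}$. So for large $t$ and $j\in J$, $z_{t,j}\ne0$ is possible only if $(j,\operatorname{sign}z_{t,j})$ is tight. It suffices to show that no pair is tight.

Suppose one is. Let $t_k$ be the first round of a late epoch $k$, and put $Z=\sum_{t\ge t_k}\rho_tz_{t+1,J}$. By (12),
$$\hat y_{t_k}-\hat y_\infty=(I-\Pi)Z,\qquad\text{so}\qquad\langle Z,\hat y_{t_k}-\hat y_\infty\rangle\ge0.$$
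If $Z\ne0$, some $j$ with $Z_j\ne0$ has $Z_j(\hat y_{t_k}-\hat y_\infty)_j\ge0$, and $(j,\operatorname{sign}Z_j)$ is tight. If $Z=0$, then $\hat y_{t_k}=\hat y_\infty$. In both cases, some pair $(j,\mathsf s)$ satisfies
$$\mathsf s\hat y_{t_k,j}+\beta_j\ge\lambda.$$
Take a round $t$ of epoch $k$ at which (20) holds for this pair. Since $\mathsf sy_{t,j}\le\lambda$, (19) gives
$$ck^{-1/4}\le\|\hat y_t-\hat y_{t_k}\|+CR_t+O(k^{-1/2}).$$
Let $m_k$ be the sum of $\rho_t\|z_{t,J}\|$ over epoch $k$. Then $\|\hat y_t-\hat y_{t_k}\|\le Cm_k$ and $R_t\le m_k+m_{k-1}+O(\exp(-ce^k))$. Hence $m_k+m_{k-1}\ge ck^{-1/4}$ for all large $k$, which contradicts (22).

Thus no pair is tight, and $z_{t,J}=0$ for all large $t$. Together with (10), this proves identification. The remaining claims follow from (23), with $y_J^\infty=\hat y_\infty$ and $y^\infty_{J^c}=y^*_{J^c}$. ■

## D. Proofs of Theorems 2 and 3

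*Proof of Theorem 2:* The claim about signs follows from Theorem 1. After identification, $D_J\Delta_{t+1}=(y_{t+1,J}-y_{t,J})/\rho_t$. Summation by parts gives $(I-P)\sum_{t\le T}\Delta_t=O(1/\rho_T)$ almost surely.

Apply $P$ to (8), and use $PD_J^T=0$ and Lemma 1. For every $\epsilon>0$, almost surely,
$$P(\xi_t+H_t\Delta_t)=-\eta_tP(x_{t+1}-x_t)+O(t^{\epsilon-\alpha}).$$
By parts, the right side sums over $t\le T$ to $O(T^{\alpha/2+\epsilon}+T^{1-\alpha+\epsilon})$. The martingale $\sum_{t\le T}(H_t-H)\Delta_t$ has second moment $O(T^{1-\alpha+\epsilon})$, by the moment bound in the proof of Lemma 1. Since $\frac12<\alpha<1$,
$$\sum_{t\le T}\Delta_t=-Q\sum_{t\le T}\xi_t+o_P(\sqrt T).$$
The rounds omitted from the average eventually form a fixed finite set, so the central limit theorem gives the claim for $\bar x_T$. The claim for $\bar z_T$ follows from (10), $z_{t,J}=0$ and $D_JQ=0$. ■

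*Proof of Theorem 3:* Fix $j\in J$. If $r=0$, then almost surely on the event of identification, (19) and Lemma 3(ii) make $y_{t,j}$ unbounded, which is impossible.

Let $0<r<\alpha$, and put $\bar w_t=\sqrt{\rho_t}w_t$. Almost surely on the event of identification, (13) and Lemma 1 give
$$\bar w_{t+1}=(I+\omega_tS)^{-1}\big(\bar w_t-\omega_t(\xi_t,0)\big)+o(\omega_t^2).$$
Indeed, the omitted terms, including the change of parameters, are $O_\prec(\omega_t^2\rho_t^{-1/2}+\omega_t^3)$.

Cut late times into windows on which $\sum\omega_s^2\in[1,2]$. These have length $o(t)$, so $\omega_s$ is asymptotically constant on each. At the end $t$ of a window, unrolling gives $y_{t,j}=B+X+o(1)$ on the event of identification. Here $B$ is a function of the state at the start of the window, and $X=\sum\langle b_s,\xi_s\rangle$ is a sum over the window with deterministic weights. We have
$$\prod_s(I+\omega_sS)^{-1}=\exp\Big(-S\sum_s\omega_s+\tfrac12S^2\sum_s\omega_s^2\Big)+o(1).$$
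By (14), with $U_{i,j}$ denoting row $j$ of $U_i$,
$$C\omega_s^2\ge\|b_s\|^2\ge c\,\omega_s^2\sum_i\sin^2\big(\sigma_i(\theta_t-\theta_s)\big)\|U_{i,j}\|^2-o(\omega_s^2).$$
The phase $\theta$ advances across a window by an amount tending to infinity, so $c\le\operatorname{Var}X\le C$. By Lyapunov's central limit theorem, $\sup_a\Pr(|a+X|\le\lambda+1)\le1-c$ for all late windows. The conditional Borel–Cantelli lemma gives $|B+X|>\lambda+1$ in infinitely many windows, almost surely. On the event of identification, this contradicts $|y_{t,j}|\le\lambda$.

Finally, let $r=\alpha$. By (11),
$$(y_t+\rho_tDx_{t+1})_j=B_t-\langle b,\xi_t+G_t\rangle,\qquad b=\rho(\eta I+\rho D^TD)^{-1}D_j^T\ne0,$$
where $B_t$ depends only on the past and $D_j$ is row $j$ of $D$. By Lemma 1, $G_t\to0$ almost surely. Since $\langle b,\xi_t\rangle$ is unbounded, $\sup_a\Pr(|a-\langle b,\xi_t\rangle|\le\lambda+1)<1$. The conditional Borel–Cantelli lemma shows that almost surely $z_{t+1,j}\ne0$ infinitely often. ■
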